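\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\eqd}{\stackrel{d}{=}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The geometric integer-valued autoregressive process through its geometric initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The integer-valued autoregressive process with geometric marginals and innovations has closed-form transition probabilities at every horizon, admits an MA($\infty$) representation, and is time-reversible. These properties are usually derived by composing, multiplying and expanding probability generating functions. We give a shorter proof. One step of the process turns every geometric distribution into another one, moving its mean by an affine map, and this action determines the transition matrix. Hence $h$ steps with parameter $\alpha$ are one step with parameter $\alpha^h$. The only series we sum is a geometric one, which also gives reversibility. The closed form comes from a coin-tossing count and holds on the whole parameter space.
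\end{abstract}

\section{Introduction}\label{sec:intro}

A forecast of a count time series should itself be a count, such as the median or the mode of the predictive distribution. It is therefore useful to have models for which that distribution is explicit at every horizon. Integer-valued autoregressive (INAR) processes describe the count as a population made of the offspring of the previous generation and of new immigrants. Their predictive distributions are explicit only in special cases.

Guerrero, Barreto-Souza and Ombao \citep{GBO} obtained such a case, the Geo-INAR(1) process, by requiring the marginals and the innovations to be geometric and solving for the offspring distribution. Their main theoretical result, stated over several propositions, is that this process has
\begin{enumerate}
\item[(a)] an $h$-step representation and an MA($\infty$) representation (their Propositions 3.1 and 3.2);
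\item[(b)] closed-form transition probabilities $h$ steps ahead, with explicit conditional moments and autocorrelations (their Propositions 2.5, 3.3 and 3.4);
\item[(c)] time-reversibility (their Proposition 3.6).
\end{enumerate}
Their proof composes linear fractional probability generating functions (pgfs) by induction, rearranges a double power series following \citep{KMN}, and computes a bivariate pgf.

The model has other derivations. Processes of this kind go back to \citep{AlOshAly,AB94}, and Bouzar \citep{Bouzar} pointed out that existence and reversibility are already in \citep{AB94}. He also shortened the proofs of \citep{GBO} and gave a different closed form, free of their restriction $\alpha<\mu/(1+\mu)$. His argument iterates the offspring pgf, substitutes each iterate into the innovation pgf, and telescopes the resulting product. The composition rule behind it is studied in general in \citep{AB17}. In \citep{LMPR} the chain is built from Bayes' formula, so that reversibility is automatic, and the Chapman--Kolmogorov equations are then checked by composing transforms. The briefest such check we know \citep[Section 5.1]{Intertwining} uses two substitution identities, one for the offspring and one for the immigrants.

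Our aim is to prove (a)--(c) without either identity. We do the calculation that shows the geometric marginal to be stationary, but leave the initial mean free. Since the geometric family is complete, this one calculation identifies every power of the transition matrix. The iterated operator and the accumulated innovation, which are the inputs of the proofs in \citep{GBO,Bouzar}, are then read off from the rows of that matrix.

The device is not ours. Completeness is a classical tool in statistics, and in quantum optics geometric (``thermal'') inputs serve as generating functions for transition probabilities \citep{JC,VJC}. It is also familiar there that a lossy thermal channel acts affinely on the mean of such an input. What we contribute is the resulting proof of (a)--(c), which uses no result from the works cited. We do not revisit the estimation and data analysis of \citep{GBO}.

Section \ref{sec:model} defines the process and proves the key lemma. Section \ref{sec:properties} deduces (a)--(c). The explicit formulas are verified in Appendix \ref{sec:proofs}.

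\section{The Geo-INAR(1) process}\label{sec:model}

Let $\Nset=\{0,1,2,\ldots\}$ and $\Psi_Y(s)=E(s^Y)$, with $0^0=1$. The geometric distribution $\Geo(m)$ with mean $m\geq0$ gives mass $(1-z)z^i$ to $i\in\Nset$, where $z=m/(1+m)$. Its pgf is $1/[1+m(1-s)]$ and its variance is $m(1+m)$.

Fix $\mu>0$. For $a\in(0,1)$, put
\[
b=(1-a)\mu,\qquad D(s)=1+b(1-s),\qquad N(s)=D(s)-a(1-s).
\]
The innovation $\varepsilon$ and the offspring variable $G$ of \citep{GBO}, with parameter $a$, are defined by
\[
\Psi_\varepsilon=1/D,\qquad \Psi_G=N/D.
\]
That is, $\varepsilon\sim\Geo(b)$, while $G$ is a copy of $1+\varepsilon$ with probability $a/(1+b)$ and is $0$ otherwise. Write $a\star X=G_1+\cdots+G_X$, where the $G_k$ are independent copies of $G$, independent of $(X,\varepsilon)$. Let $P_a$ be the stochastic matrix
\[
P_a(i,j)=P(a\star i+\varepsilon=j),\qquad i,j\in\Nset.
\]
Row $i$ of $P_a$ has pgf $N^i/D^{i+1}$.

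\begin{definition}[\citep{GBO}]
The Geo-INAR(1) process with parameter $\bm\theta=(\mu,\alpha)$, $0<\alpha<1$, is given by $X_0\sim\Geo(\mu)$ and
\[
X_t=\alpha\star X_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim\Geo((1-\alpha)\mu),\quad t\geq1.
\]
New offspring variables are drawn at each step, and they, the innovations and $X_0$ are all independent. Thus $\{X_t\}$ is a Markov chain with transition matrix $P_\alpha$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $a,c\in(0,1)$. Then:
\begin{enumerate}
\item[i.] $P_a$ carries $\Geo(m)$ to $\Geo(\mu+a(m-\mu))$, for every $m\geq0$;
\item[ii.] $P_aP_c=P_{ac}$.
\end{enumerate}
In particular, the Geo-INAR(1) process is stationary and its $h$-step transition matrix is $P_{\alpha^h}$.
\end{lemma}

\begin{proof}
Take $X\sim\Geo(m)$ independent of $\varepsilon$, and let $Y=a\star X+\varepsilon$ and $z=m/(1+m)$. For $w,s\in[0,1]$,
\begin{equation}\label{eq:key}
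E(w^Xs^Y)=\sum_{i=0}^\infty(1-z)(zw)^i\,\frac{N(s)^i}{D(s)^{i+1}}=\frac{1-z}{D(s)-zwN(s)}.
\end{equation}
At $w=1$ the denominator is $(1-z)D(s)+za(1-s)$. Hence $\Psi_Y(s)=1/[1+(b+am)(1-s)]$, which is (i).

By (i), both $P_aP_c$ and $P_{ac}$ carry $\Geo(m)$ to $\Geo(\mu+ac(m-\mu))$. This says that, for each $j$,
\[
\sum_{i=0}^\infty z^i\,(P_aP_c)(i,j)=\sum_{i=0}^\infty z^i\,P_{ac}(i,j),\qquad 0\leq z<1.
\]
Equal power series have equal coefficients, which gives (ii).
\end{proof}

Explicit formulas are therefore needed for one step only. The following is the zero-modified negative binomial formula of \citep{GBO}, here for all $a\in(0,1)$. Its proof is in Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:pmf}
Let
\[
\pi_\star=1-\frac{a}{1+b},\qquad p=\frac{b-a}{1+b-a},
\]
\[
\mathrm A_l^i(\pi_\star)=\binom{i+l-1}{l}\pi_\star^{\,i}(1-\pi_\star)^l,\qquad
\mathrm B_l^k(p)=\binom{k-1}{l-1}p^{k-l}(1-p)^l.
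\]
For $i\geq1$ we have $P(a\star i=0)=\pi_\star^{\,i}$ and
\begin{equation}\label{eq:pmf}
P(a\star i=k)=\sum_{l=1}^k\mathrm A_l^i(\pi_\star)\,\mathrm B_l^k(p),\qquad k\geq1.
\end{equation}
\end{proposition}

\section{Stochastic properties}\label{sec:properties}

In this section $\{X_t\}$ is a Geo-INAR(1) process with arbitrary $\mu>0$ and $\alpha\in(0,1)$. Given a horizon $h\geq1$, we take
\[
a=\alpha^h,\qquad b=(1-\alpha^h)\mu,
\]
and $D$, $N$, $\pi_\star$, $p$ refer to these values. We write $\bm\theta^{(j)}\star Y$ for the result of applying the operator $\alpha\,\star$ to $Y$ a total of $j$ times. It counts the descendants of $Y$ individuals after $j$ generations, and $\bm\theta^{(0)}\star Y=Y$. The two representations come first.

\begin{proposition}\label{prop:rep}
We have
\[
X_{t+h}=\bm\theta^{(h)}\star X_t+\varepsilon_t^{(h)},\qquad
\varepsilon_t^{(h)}=\sum_{j=0}^{h-1}\bm\theta^{(j)}\star\varepsilon_{t+h-j}.
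\]
Moreover, $\varepsilon_t^{(h)}\sim\Geo(b)$, and $\bm\theta^{(h)}\star i\eqd a\star i$ for every $i\in\Nset$.
\end{proposition}

\begin{proof}
The decomposition sorts the population at time $t+h$ by ancestry. Different families reproduce independently, so $\varepsilon_t^{(h)}$ is independent of $(X_t,\bm\theta^{(h)}\star X_t)$. By Lemma \ref{lem:key}, the pgf of $X_{t+h}$ given $X_t=i$ is $N^i/D^{i+1}$. Taking $i=0$ shows that $\varepsilon_t^{(h)}$ has pgf $1/D$. Dividing by this factor shows that $\bm\theta^{(h)}\star i$ has pgf $(N/D)^i$.
\end{proof}

\begin{remark}
The same proof applies to steps with different parameters $\alpha_1,\ldots,\alpha_h$, with $a=\alpha_1\cdots\alpha_h$. For $X\sim\Geo(\mu)$ it follows that $\alpha_h\star\cdots\star\alpha_1\star X\eqd a\star X$, whose pgf is $D(s)/[1+\mu(1-s)]$ because $a\star X+\varepsilon\sim\Geo(\mu)$. This is Proposition 2.6 of \citep{GBO}.
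\end{remark}

\begin{proposition}\label{prop:MA}
Extend the independent innovations and their families to all integer times. Then
\[
X_t\eqd\sum_{j=0}^\infty\bm\theta^{(j)}\star\varepsilon_{t-j}.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:rep}, the sum of the first $h$ terms is $\Geo((1-\alpha^h)\mu)$. These sums increase to the full series, and their distributions converge to $\Geo(\mu)$.
\end{proof}

Next we give the predictive distribution and its moments. By Lemma \ref{lem:key} these concern a single row of $P_a$; the details are in Appendix \ref{sec:proofs}.

\begin{proposition}\label{prop:transition}
Let $p_{ij}^{(h)}=P(X_{t+h}=j\mid X_t=i)$. For every $h\geq1$:
\begin{enumerate}
\item[i.] for $j\in\Nset$ we have $p_{0j}^{(h)}=b^j/(1+b)^{j+1}$ and
\[
p_{ij}^{(h)}=\frac{b^j}{(1+b)^{j+1}}\left[\pi_\star^{\,i}+\sum_{k=1}^j\sum_{l=1}^k\Bigl(1+\frac1b\Bigr)^k\mathrm A_l^i(\pi_\star)\,\mathrm B_l^k(p)\right],\qquad i\geq1;
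\]
\item[ii.] $E(X_{t+h}\mid X_t)=aX_t+b$;
\item[iii.] $Var(X_{t+h}\mid X_t)=(1+2\mu)\,a(1-a)X_t+b(1+b)$;
\item[iv.] $corr(X_{t+h},X_t)=\alpha^h$.
\end{enumerate}
\end{proposition}

\begin{remark}
The conditional pgf $N^{X_t}/D^{X_t+1}$ and the variance in (iii) agree with \citep[Proposition 4.3]{Bouzar}. Two formulas in \citep{GBO} should be corrected accordingly. In their Proposition 3.5, $1-\alpha^{h-1}$ should read $1-\alpha^h$, and the $h$-step variance displayed after their Proposition 3.3 should be replaced by (iii).
\end{remark}

For the last property, only the shape of Eq.~\eqref{eq:key} matters.

\begin{proposition}\label{prop:rev}
For all $t,n\in\Nset$, $(X_t,\ldots,X_{t+n})\eqd(X_{t+n},\ldots,X_t)$.
\end{proposition}

\begin{proof}
Since $D$ and $N$ are affine, Eq.~\eqref{eq:key} with $a=\alpha$ and $m=\mu$ has the form
\[
E(w^{X_0}s^{X_1})=\frac1{c_0+c_1w+c_2s+c_3ws}.
\]
Its values at $(0,1)$ and $(1,0)$ are $P(X_0=0)$ and $P(X_1=0)$, which are equal by stationarity. So $c_1=c_2$, and $(X_0,X_1)\eqd(X_1,X_0)$. With $\nu=\Geo(\mu)$, this is the detailed balance relation $\nu(i)P_\alpha(i,j)=\nu(j)P_\alpha(j,i)$. Applying it to each step of a path reverses the path.
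\end{proof}

\appendix
\section{Proofs of the explicit formulas}\label{sec:proofs}

The count below is a probabilistic reading of the series expansion in \citep{GBO}. A similar conditioning, on the number of individuals with offspring, gives the binomial variant of Eq.~\eqref{eq:pmf} in \citep[Proposition 2.1]{AB17}.

\begin{proof}[Proof of Proposition \ref{prop:pmf}]
Put $q=(1-p)\pi_\star$, which equals $1/(1+b)$. The distribution of $G$ is then
\begin{equation}\label{eq:G}
P(G=0)=\pi_\star,\qquad P(G=k)=(1-\pi_\star)(1-q)^{k-1}q,\quad k\geq1.
\end{equation}
In particular, $P(a\star i=0)=\pi_\star^{\,i}$.

First let $\pi_\star$ and $p$ be any numbers in $(0,1)$, and let an individual bear children in litters, using independent coins. Before each litter, including the first, it stops for good with probability $\pi_\star$. A litter begins with a birth, and after each birth it ends with probability $1-p$. The individual is childless with probability $\pi_\star$, and each child is its last with probability $(1-p)\pi_\star=q$. So its number of children has distribution \eqref{eq:G}.

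Now take $i$ such individuals, one after another. They have $l$ litters in all when $l$ decisions to continue precede the $i$th stop, which has probability $\mathrm A_l^i(\pi_\star)$. Those litters contain $k$ children when the $l$th of them ends at the $k$th birth, which has probability $\mathrm B_l^k(p)$. Summing over $l$ gives Eq.~\eqref{eq:pmf}. This covers the range $a<\mu/(1+\mu)$ of \citep{GBO}, which is the range $p>0$.

Finally, the $i$-fold convolution of \eqref{eq:G} at $k$ is a polynomial in $(\pi_\star,p)$, and so is the right side of Eq.~\eqref{eq:pmf}. They agree on $(0,1)^2$, hence also when $p\leq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transition}]
By Lemma \ref{lem:key}, given $X_t=i$ the variable $X_{t+h}$ is distributed as $a\star i+\varepsilon$ with $\varepsilon\sim\Geo(b)$. Therefore
\[
p_{ij}^{(h)}=\sum_{k=0}^jP(\varepsilon=j-k)\,P(a\star i=k)
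=\frac{b^j}{(1+b)^{j+1}}\sum_{k=0}^j\Bigl(1+\frac1b\Bigr)^kP(a\star i=k),
\]
and (i) follows from Proposition \ref{prop:pmf} and $a\star0=0$.

We have $E(1+\varepsilon)=1+b$ and $E[(1+\varepsilon)^2]=(1+b)(1+2b)$. Multiplying by $a/(1+b)$ gives $E(G)=a$ and $E(G^2)=a(1+2b)$, so $Var(G)=a(1+2b-a)=(1+2\mu)a(1-a)$. Adding the means and the variances of the independent terms of $a\star i+\varepsilon$ gives (ii) and (iii). By (ii), $Cov(X_{t+h},X_t)=a\,Var(X_t)$, and stationarity gives (iv).
\end{proof}

\end{document}
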